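# The Assumed Parameter Filter Is Asymptotically Exact for Joint Parameter and State Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Assumed Parameter Filter (APF) of Erol, Wu, Li and Russell attaches a Gaussian parameter distribution to each particle. Their main theorem asserts that, along the state trajectory, this Gaussian approaches the complete-data posterior in KL divergence. We prove convergence to the posterior that a filter is actually asked for, with the states hidden. Under explicit regularity conditions: (a) for almost every true parameter, the KL divergence from the exact joint posterior of parameter and state to the infinite-particle APF tends to zero almost surely; (b) with $K$ particles, the parameter posterior is recovered in total variation whenever $K/t\to\infty$. No log-concavity, warm start, compact parameter space or change to the algorithm is required. The result cannot be obtained by averaging the original theorem, which we show fails with positive probability on its own benchmark.

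## 1 Introduction

An online filter must compress what it knows about the static parameters at every step. APF [8] does this by assumed density filtering (ADF) inside each particle. This paper asks whether the resulting errors are eventually forgotten.

**State space models:** As in Theorem 1 of [8], the parameter $\Theta\in\mathbb R^p$ enters only the transition:

$$\Theta\sim f_1=\mathcal N(\mu_0,\Sigma_0),\quad X_0\sim f_2,\quad X_t\mid x_{t-1},\theta\sim g_\theta(\cdot\mid x_{t-1}),\quad Y_t\mid x_t\sim h(\cdot\mid x_t),\quad t\ge1,$$

with $\Sigma_0\succ0$. We write $P$ for the joint law and $P_\theta$ for the law given $\Theta=\theta$. The target is $p(\theta,x_t\mid y_{1:t})$.

**Existing guarantees:** The argument in [8] follows Opper [12]. It replaces recursions by differential equations and presupposes that the ADF mean is near the truth. Rigorous results have since appeared for directly observed data. Chen and Ryzhov [3] prove consistency for several approximate Bayesian recursions. Lee, Choi and Chae [10] prove an online Bernstein–von Mises theorem for concave log-likelihoods and growing mini-batches. Lee, Choi, Kim and Chae [11] treat single independent observations, using a second-order update after a batch warm start.

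With hidden states, Storvik's filter [14] avoids projection error but needs sufficient statistics. Crisan and Míguez [5] give time-uniform bounds for integrals under a nested particle filter. Chen, Gerber, Andrieu and Douc [2] prove consistency of the parameter mean and the state filter under artificial dynamics on a compact parameter space. These results do not identify the shape of the shrinking posterior. Wang and Gorodetsky [16] bound the joint error of a variational filter by a weighted sum of one-step errors, a bound that need not vanish. We know of no earlier proof that a projection filter converges in KL divergence to the joint posterior of a non-conjugate model with hidden states.

**Approach:** We run ADF on its own predictions, as is done for martingale posteriors [9], and show that the resulting law is absolutely continuous with respect to $P$. We then show that the two laws are *equivalent* on the observations, although they need not be on the states. The conclusion is a merging argument in the spirit of Blackwell and Dubins [1].

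## 2 The Assumed Parameter Filter (APF)

We study the Gaussian APF with exact moment integrals, the setting of Theorem 1 of [8].

> **Algorithm 1: Assumed Parameter Filter [8]**
>
> Draw $x_0^1,\dots,x_0^K$ independently from $f_2$ and set $q_0^k=f_1$. For $t=1,2,\dots$:
>
> 1. For each $k$, draw $\theta\sim q_{t-1}^k$ and then $x_t^k\sim g_\theta(\cdot\mid x_{t-1}^k)$.
> 2. Compute $q_t^k$ as in Section 2.1, and normalized weights $w_t^k\propto h(y_t\mid x_t^k)$.
> 3. Report $(w_t^k,x_t^k,q_t^k)_{k\le K}$ and resample multinomially.

### 2.1 Approximating $p(\theta,x_t\mid y_{1:t})$

Given a path, let $s_t(\theta)=g_\theta(x_t\mid x_{t-1})$ and $Z_t=\int s_tq_{t-1}$. The ADF density $q_t=\mathcal N(\mu_t,\Sigma_t)$ has the mean and covariance of $s_tq_{t-1}/Z_t$. It approximates $p_t(\theta)=p(\theta\mid x_{0:t},y_{1:t})=p(\theta\mid x_{0:t})$.

Let $Q$ be the law under which $X_0\sim f_2$, each $X_t$ is drawn from $\int g_\theta(\cdot\mid x_{t-1})q_{t-1}(\theta)\,d\theta$, and $Y_t\sim h(\cdot\mid X_t)$. Algorithm 1 is the bootstrap particle filter for $Q$. Its infinite-particle output is therefore

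$$\hat p_t(\theta,x_t)=\int q_t(\theta)\,Q(x_{0:t}\mid y_{1:t})\,dx_{0:t-1}.\tag{1}$$

### 2.2 Asymptotic performance for APF

Derivatives are taken in $\theta$. We assume the following throughout.

**(A1) Envelope.** There are a probability measure $\nu$ and a function $B\ge1$ with all $\nu$-moments finite such that, as densities with respect to $\nu$, $f_2\le B$, $g_\theta$ is $C^3$ in $\theta$, and

$$B(x')^{-1}\le g_\theta(x'\mid x)\le B(x'),\qquad |\nabla^j\log g_\theta(x'\mid x)|\le B(x)B(x'),\quad j=1,2,3.$$

**(A2) Informative transitions.** For every Gaussian $q$, possibly degenerate, and every $v\ne0$, the function $\int v\cdot\nabla g_\theta(x'\mid x)\,q(d\theta)$ is not $\nu\otimes\nu$-almost everywhere zero.

**(A3) Identifiability.** Every parameter lies in an open ball $U$ with the following property. Some bounded vector function $\varphi$ of finitely many consecutive observations has a stationary mean $\Phi(\theta)$ satisfying $|\Phi(\theta)-\Phi(\theta')|\ge\min(1,|\theta-\theta'|)$ for $\theta\in U$, $\theta'\in\mathbb R^p$.

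**(A4) Observation noise.** The density $h$ is positive. If $X,X'\sim\nu$ are independent and $Y\sim h(\cdot\mid X)$, then $\log[h(Y\mid X)/h(Y\mid X')]$ has all moments. Also, $h(Y\mid X)/\underline h(Y)$ has a moment of some order above one, where $\underline h(y)=\int h(y\mid x)B(x)^{-1}\nu(dx)$.

**Theorem 1.** *For Lebesgue-almost every $\theta^\star$, $P_{\theta^\star}$-almost surely,*

$$\lim_{t\to\infty}D_{\rm KL}\big(p(\theta,x_t\mid y_{1:t})\,\|\,\hat p_t(\theta,x_t)\big)=0.\tag{2}$$

*Moreover, for every $\eta>0$, the paths carried by the filter satisfy*

$$Q\big(D_{\rm KL}(p_t\|q_t)>t^{-1+\eta}\mid y_{1:t}\big)\to0.\tag{3}$$

The proof is in Appendix B. Statement (3) recovers the conclusion of [8], with a rate, on the filter's own paths. On the true path that conclusion needs qualification. Let $\bar\ell_{\theta^\star}(\theta)$ be the stationary mean of $\log s_t(\theta)$ under $P_{\theta^\star}$, and let $A(\theta)=\{\mu_t\to\theta,\ \Sigma_t\to0\}$.

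**Theorem 2.** *Fix any $\theta^\star$ and run ADF on the true states. Up to $P_{\theta^\star}$-null sets:*

*(a) $D_{\rm KL}(p_t\|q_t)\to0$ exactly on $A(\theta^\star)$. This event has positive probability, and on it the divergence is $O(t^{-1+\eta})$ for every $\eta>0$.*

*(b) If $\theta^\circ\ne\theta^\star$ is a local maximum of $\bar\ell_{\theta^\star}$ with negative definite Hessian, then $A(\theta^\circ)$ has positive probability, and on it $D_{\rm KL}(p_t\|q_t)\to\infty$.*

The proof is in Appendix C. Thus a single ADF recursion can be trapped, whatever its Gaussian prior, while APF recovers. Recovery does not require infinitely many particles.

**Theorem 3.** *Run Algorithm 1 up to time $t$ with $K=K(t)$ particles, where $K/t\to\infty$. For every bounded measurable $f$,*

$$\int\Big|\sum_{k=1}^Kw_t^kf(x_t^k)q_t^k(\theta)-\int f(x)\,p(\theta,x\mid y_{1:t})\,\nu(dx)\Big|\,d\theta\to0\quad\text{in }P\text{-probability}.$$

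The proof is in Appendix D. The case $f=1$ is convergence in total variation for the parameter. The exponent of $t$ does not depend on $p$. The linear order is the one suggested by the degeneracy calculations for sufficient statistics in [4].

We do not obtain a rate in (2), remove its exceptional null set of parameters, or prove that $K/t\to\infty$ is necessary.

### 2.3 Special case: additive Gaussian noise

Consider $X_0\sim\mathcal N(0,I_d)$, $X_t\sim\mathcal N(m_\theta(x_{t-1}),I_d)$ and $Y_t\sim\mathcal N(x_t,\sigma^2I_d)$, with $\sigma>0$. Let $m_\theta(x)$ be bounded, continuous in $x$ and $C^3$ in $\theta$, with $\theta$-derivatives bounded by a fixed polynomial in $|x|$. Take $\nu=\mathcal N(0,I_d)$.

**Proposition 4.** *Conditions (A1)–(A4) hold if:*

*(i) $\int\partial_vm_\theta(x)\,q(d\theta)$ is not almost everywhere zero, for each $q$ and $v$ as in (A2);*

*(ii) $m_{\theta_n}\to m_\theta$ in $\nu$-measure implies $\theta_n\to\theta$.*

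The derivation is in Appendix E.

## 3 Examples

### 3.1 Toy nonlinear model (`SIN`)

The benchmark of [8] has $m_\theta(x)=\sin(\theta x)$ and $\theta^\star=0.5$. For $q=\mathcal N(\mu,\Sigma)$ and $v=1$, the integral in (i) is $x\cos(\mu x)e^{-\Sigma x^2/2}$, so (i) holds. If $|\theta_n|\to\infty$, then $\liminf\int(\sin\theta_nx-\sin\theta x)^2d\nu\ge1/2$. Distinct finite parameters give distinct functions, so (ii) holds too. All three theorems apply.

**Proposition 5.** *In `SIN`, for every $\theta^\star\neq0$, the function $\bar\ell_{\theta^\star}$ has infinitely many local maxima with negative second derivative.*

The proof is in Appendix E. By Theorem 2(b), the divergence in Theorem 1 of [8] tends to infinity with positive probability, including at $\theta^\star=0.5$. This probability may be very small, so there is no conflict with the experiments reported there.

### 3.2 Noisy recurrent network

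Let $m_\theta(x)=\tanh(\theta x)$ coordinatewise, with an unknown matrix $\theta\in\mathbb R^{d\times d}$. Write $\theta_i,v_i$ for rows. Coordinate $i$ of the integral in (i) is $(v_i\cdot x)\int\operatorname{sech}^2(\theta_i\cdot x)\,q(d\theta)$, which gives (i). Convergence of $\tanh(\theta_nx)$ to $\tanh(\theta x)$ in measure gives $\theta_nx\to\theta x$ in measure, and hence (ii). So $K/t\to\infty$ suffices for all $d^2$ weights.

# Appendix

## A ADF along one path

Constants $C,c>0$ may change, and in almost sure statements they may depend on the path. A sequence is *negligible* if it is $O(t^{-k})$ for every $k$. We use two standard facts.

- **Hunt's lemma** [1, Theorem 2]. If $\xi_t\to\xi$ a.s., $\sup_t|\xi_t|$ is integrable, and $\mathcal F_t$ increases or decreases to $\mathcal F$, then $E[\xi_t\mid\mathcal F_t]\to E[\xi\mid\mathcal F]$ a.s.
- **Absolute continuity** [7, Section 4.3]. If the likelihood ratios $L_t=dQ/dP$ along a filtration are $Q$-a.s. bounded, then $Q\ll P$ on the limiting $\sigma$-field, with density $\lim L_t$.

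Write $\ell_t=\log s_t$, $b_t=B(x_{t-1})B(x_t)$, $\Lambda_t=\Sigma_t^{-1}$, $\varepsilon_t=\|\Sigma_t\|^{1/2}$ and $\bar p_t(\theta)=p(\theta\mid y_{1:t})$. Define

$$r_t=\log\frac{s_tq_{t-1}}{Z_tq_t},\qquad R_t=\sum_{i=1}^tr_i,\qquad L_t=\frac{Q(x_{0:t})}{p(x_{0:t})}.$$

Telescoping gives

$$p(\theta,x_{0:t},y_{1:t})=Q(x_{0:t},y_{1:t})\,q_t(\theta)e^{R_t(\theta)},\qquad p_t=L_tq_te^{R_t}.\tag{4}$$

Differentiating $r_i$ and summing gives, for every $\theta$,

$$\Lambda_t=\Lambda_n-\sum_{i=n+1}^t\nabla^2(\ell_i-r_i)(\theta),\qquad\Lambda_t(\mu_t-\theta)=\Lambda_n(\mu_n-\theta)+\sum_{i=n+1}^t\nabla(\ell_i-r_i)(\theta).\tag{5}$$

By (A1), the state chain satisfies Doeblin's condition uniformly in $\theta$, and its stationary density $\chi_\theta$ lies between $1/B$ and $B$. We have $\nabla\bar\ell_\theta(\theta)=0$. The Fisher information $\mathcal I(\theta)=-\nabla^2\bar\ell_\theta(\theta)$ is bounded, and

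$$v^T\mathcal I(\theta)v\ge\iint\frac{(v\cdot\nabla\log g_\theta(x'\mid x))^2}{B(x)B(x')}\,d\nu\,d\nu.$$

By (A2) for point masses and continuity, $\mathcal I$ is uniformly positive definite on compact sets.

**Lemma 1.** *Let $|f(x,x')|\le(B(x)B(x'))^a$, with stationary mean $\bar f$. Under $P_\theta(\cdot\mid x_{0:n})$,*

$$\Big\|\sum_{i=n+1}^t\big(f(X_{i-1},X_i)-\bar f\big)\Big\|_{L^k}\le C_{a,k}B(x_n)^a\sqrt t.$$

*The average $\bar\varphi_t$ of $\varphi$ over the windows in $y_{1:t}$ satisfies $\|\bar\varphi_t-\Phi(\theta)\|_{L^k(P_\theta)}\le C_kt^{-1/2}$. The constants do not depend on $\theta$.*

*Proof.* Put $u(x)=\sum_{i\ge1}E_\theta[f(X_{i-1},X_i)-\bar f\mid X_0=x]$. The first term is at most $CB(x)^a$ in absolute value. The second is bounded by (A1), and later terms decay geometrically by Doeblin's condition. Apply Burkholder's inequality to the martingale differences $f(X_{i-1},X_i)-\bar f+u(X_i)-u(X_{i-1})$. For $\varphi$, use the same argument on the uniformly ergodic chain of windows of $(X_i,Y_i)$. ∎

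**Lemma 2.** *We have $\Sigma_t\succeq B(x_t)^{-2}\Sigma_{t-1}$ and $\mu_t-\mu_{t-1}=\Sigma_{t-1}a_t$, where $a_t=Z_t^{-1}\int q_{t-1}\nabla s_t$ and $|a_t|\le b_t$. If $\varepsilon_{t-1}\le1$, then with $\beta_t=Cb_t^C$,*

$$|\nabla^jr_t(\theta)|\le\beta_t\big(\varepsilon_{t-1}+|\theta-\mu_{t-1}|\big)^{3-j},\qquad j=0,1,2.\tag{6}$$

*Proof.* The tilted density is at least $B(x_t)^{-2}q_{t-1}$. A variance is a minimum of mean squared deviations, so the covariance inequality follows.

Write $\mu,\Sigma,\varepsilon$ for the values at time $t-1$, and $\ell=\ell_t$. Let $a$ and $V$ be the gradient and Hessian at $\mu$ of $m\mapsto\log\int s_t\,d\mathcal N(m,\Sigma)$. As in [12], Gaussian integration by parts gives $\mu_t=\mu+\Sigma a$ and $\Sigma_t=\Sigma+\Sigma V\Sigma$. Here $a=a_t$ is an average of $\nabla\ell$, so $|a|\le b_t$.

Let $O(\cdot)$ hide factors $Cb_t^C$. Expanding $s_t$ and its derivatives at $\mu$ gives

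$$\log Z_t=\ell+\tfrac12\operatorname{tr}\Sigma(\nabla^2\ell+\nabla\ell\nabla\ell^T)+O(\varepsilon^3),\quad a=\nabla\ell+O(\varepsilon^2),\quad V=\nabla^2\ell+O(\varepsilon).$$

With $S=(I+V\Sigma)^{-1}$, direct computation gives

$$\log\frac{q_t}{q_{t-1}}(\mu+w)=\tfrac12\log\det S-\tfrac12a^T\Sigma Sa+w^TSa+\tfrac12w^TSVw.$$

The covariance inequality implies $I+\Sigma^{1/2}V\Sigma^{1/2}\succeq b_t^{-2}I$. Hence $\log\det S=-\operatorname{tr}\Sigma V+O(\varepsilon^4)$, and

$$S=I-V\Sigma^{1/2}(I+\Sigma^{1/2}V\Sigma^{1/2})^{-1}\Sigma^{1/2}=I+O(\varepsilon^2).$$

Substitution yields $\nabla^jr_t(\mu)=O(\varepsilon^{3-j})$. Since $\nabla^3r_t=\nabla^3\ell$, Taylor's theorem gives (6). ∎

The next lemma is a local stability estimate. A related induction, for a different recursion, appears in [11].

**Lemma 3.** *For $\lambda\in(0,1)$ and $\gamma\in(1/3,1/2)$ there are $\delta\in(0,1)$ and constants $C,C_k$ with the following property. Suppose $\nabla\bar\ell_{\theta^\star}(\theta^\circ)=0$, $H=-\nabla^2\bar\ell_{\theta^\star}(\theta^\circ)\succeq\lambda I$, and $x_{0:n}$ satisfies*

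$$|\mu_n-\theta^\circ|\le\delta,\qquad\lambda nI\preceq\Lambda_n\preceq\lambda^{-1}nI.\tag{7}$$

*Then for every $k$, with $P_{\theta^\star}(\cdot\mid x_{0:n})$-probability at least $1-C_kB(x_n)^{C_k}n^{-k}$,*

$$e_t:=\varepsilon_t+|\mu_t-\theta^\circ|\le(n/t)^\gamma\ \text{ for all }t\ge n,\qquad\sum_{t>n}|r_t(\theta^\circ)|\le Cn.$$

*Proof.* By enlarging $C_k$ we may assume $n$ is large. By Lemma 1 and a union bound, with the stated probability the following hold for all $t>n$, with sums over $n<i\le t$:

$$\Big|\sum\nabla\ell_i(\theta^\circ)\Big|+\Big\|\sum(\nabla^2\ell_i(\theta^\circ)+H)\Big\|\le t^{1-\gamma},\qquad\sum\beta_i\le Ct.$$

Splitting into dyadic blocks gives $\sum_{n<i\le t}\beta_ii^{-2\gamma}\le Ct^{1-2\gamma}$ and $\sum_{i>n}\beta_ii^{-3\gamma}\le Cn^{1-3\gamma}$.

Take $\rho<1$ small and $\delta=\rho\lambda^2/8$. We prove $e_t\le\rho(n/t)^\gamma$ by induction. It holds at $t=n$. If it holds before $t$, then (5) and (6) give

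$$\Lambda_t\succeq(\lambda t-t^{1-\gamma}-C\rho t)I\succeq\tfrac12\lambda tI,\qquad|\Lambda_t(\mu_t-\theta^\circ)|\le\frac{n\delta}\lambda+t^{1-\gamma}+C\rho^2n^{2\gamma}t^{1-2\gamma}.$$

Therefore $e_t\le(\rho/4+Cn^{-\gamma}+C\rho^2)(n/t)^\gamma$. This closes the induction for small $\rho$ and large $n$. Finally, (6) with $j=0$ bounds the sum of the residuals. ∎

**Lemma 4.** *For every $\theta^\star$ and $\gamma\in(0,1/2)$, $P_{\theta^\star}$-a.s. the integral of $1+|\theta|^3$ over $\{|\theta-\theta^\star|>t^{-\gamma}\}$ is negligible under both $p_t$ and $\bar p_t$. Also $p_t(\theta^\star)=O(t^{p/2})$ a.s.*

*Proof.* We use Schwartz's testing argument [13]. Let $\rho_t(\theta)=\prod_{i\le t}s_i(\theta)/s_i(\theta^\star)$ and $\bar b=\sup_tt^{-1}\sum_{i\le t}b_i$, which is a.s. finite. Apply Jensen's inequality on the ball of radius $t^{-1/2}$ about $\theta^\star$. The linear term of $\log\rho_t$ averages to zero, so

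$$\int\rho_tf_1\ge ct^{-p/2}e^{-\bar b}.$$

This proves the last claim. The likelihood ratio of the observations is $E_{\theta^\star}[\rho_t\mid y_{1:t}]$. Its prior integral is also at least $ct^{-p/2}$ a.s., because $E_{\theta^\star}[e^{-\bar b}\mid y_{1:t}]$ has a positive limit.

By Lemma 1, the event $E_t=\{|\bar\varphi_t-\Phi(\theta^\star)|\le t^{-\gamma}/2\}$ holds eventually. By Lemma 1 and (A3), $P_\theta(E_t)$ is negligible uniformly over $|\theta-\theta^\star|>t^{-\gamma}$. For either posterior, the numerator of the integral, multiplied by $1_{E_t}$, has expectation

$$\int_{|\theta-\theta^\star|>t^{-\gamma}}(1+|\theta|^3)P_\theta(E_t)f_1(\theta)\,d\theta.$$

This is negligible. Markov's inequality and Borel–Cantelli finish the proof. ∎

**Lemma 5.** *For every $\theta^\star$, $P_{\theta^\star}$-a.s. on $A(\theta^\star)$:*

$$\Lambda_t/t\to\mathcal I(\theta^\star),\qquad|R_t(\theta)|\le Ct(1+|\theta|^3)\ \text{ for all }t,\theta,\qquad q_t(\theta^\star)/p_t(\theta^\star)\to1,$$

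*and $D_{\rm KL}(p_t\|q_t)=O(t^{-1+\eta})$ for every $\eta>0$.*

*Proof.* Lemma 1 gives $t^{-1}\sum_{i\le t}\nabla^2\ell_i(\theta^\star)\to-\mathcal I(\theta^\star)$ and $\sum_{i\le t}\beta_i=O(t)$. On $A(\theta^\star)$, (6) applies to all but finitely many $i$. Each exceptional $r_i$ is a quadratic plus a bounded function with bounded derivatives. The first two claims follow from (5) and (6).

Consequently (7), with $\theta^\circ=\theta^\star$ and suitable $\lambda$, holds for all large $n$. Lemma 3 and Borel–Cantelli give $e_t=O(t^{-\gamma})$ for every $\gamma<1/2$.

Fix $\gamma\in(1/3,1/2)$ and let $D_t=\{|\theta-\theta^\star|\le t^{-\gamma}\}$. On $D_t$, (6) gives $|\nabla R_t|=O(t^{1-2\gamma})$, so $R_t$ oscillates by $O(t^{1-3\gamma})$. The mass $p_t(D_t^c)$ is negligible by Lemma 4. So is $q_t(D_t^c)$, by the bound on $e_t$ with a larger exponent. Hence (4) gives $\log(p_t/q_t)=O(t^{1-3\gamma})$ uniformly on $D_t$, which proves the third claim.

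In $D_{\rm KL}(p_t\|q_t)=\int(p_t\log(p_t/q_t)-p_t+q_t)$, the set $D_t$ therefore contributes $O(t^{2-6\gamma})$. Outside $D_t$ we have $|\log(p_t/q_t)|\le Ct(1+|\theta|^3)$, so the rest is negligible by Lemma 4. Take $\gamma$ close to $1/2$. ∎

## B Proof for Theorem 1

### B.1 ADF converges on its own predictions

We show that $Q\ll P$, with a density that vanishes outside $A(\Theta)$.

Under $Q$, Bayes' rule and moment matching make $\int u\,dq_t$ a martingale for every quadratic polynomial $u$. Thus, with $v_t=\operatorname{tr}\Sigma_t$,

$$E_Q\big[v_t+|\mu_t-\mu_{t-1}|^2\mid x_{0:t-1}\big]=v_{t-1},\tag{8}$$

and $\zeta_t=(\mu_t,\Sigma_t)$ converges a.s.

Write $a_t=a(\zeta_{t-1};x_{t-1},x_t)$. The function $a$ is continuous in $\zeta$, including at singular covariances. For a set $O$ of such pairs and a unit vector $e$, put

$$\kappa_O(e;x,x')=(B(x)B(x'))^{-6}\inf_{\zeta\in O}\big(e\cdot a(\zeta;x,x')\big)^4\le B(x)^{-2}.$$

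Every pair has a bounded, relatively open neighborhood $O$ with

$$\inf_{|e|=1}\iint\frac{\kappa_O(e;x,x')}{B(x)B(x')}\,d\nu\,d\nu>0.\tag{9}$$

Indeed, (9) holds for a singleton by (A2) and compactness of the sphere. As $O$ shrinks to that singleton, the integrals converge uniformly in $e$ by dominated convergence. Countably many such sets $O$ cover all pairs.

Fix one of them and an integer $n$. Let $\tau$ be the first $t\ge n$ with $\zeta_t\notin O$. For $t\ge n$, let $e$ be a top eigenvector of $\Sigma_t$ and let $\kappa=\kappa_O(e;x_{t+1},x_{t+2})$. By Lemma 2,

$$|\mu_{t+2}-\mu_{t+1}|\ge b_{t+2}^{-1}\,a_{t+2}^T\Sigma_{t+1}a_{t+2}\ge b_{t+2}^{-3}\|\Sigma_t\|(e\cdot a_{t+2})^2.$$

So $|\mu_{t+2}-\mu_{t+1}|^2\ge cv_t^2\kappa$ on $\{\tau>t+1\}$. On $\{\tau=t+1\}$, boundedness of $O$ gives $v_{t+1}\ge B(x_{t+1})^{-2}v_t\ge cv_t^2\kappa$.

Given $x_{0:t}$, the next two states have density at least $1/b_{t+2}$. Hence, by (8) and (9), $u_t=E_Q[v_t;\tau>t]$ satisfies

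$$u_{t+2}\le u_t-E_Q[v_{t+1};\tau=t+1]-E_Q\big[|\mu_{t+2}-\mu_{t+1}|^2;\tau>t+1\big]\le u_t-cu_t^2.$$

It follows that $u_t=O(1/t)$. For $s\ge t$, the process $v_s+|\mu_s-\mu_t|^2$ is a nonnegative martingale, so

$$Q\Big(\tau>t,\ \sup_{s\ge t}\big(v_s+|\mu_s-\mu_t|^2\big)>t^{-4/5}\Big)=O(t^{-1/5}).$$

Apply Borel–Cantelli along $t=2^j$. Since $\zeta_t$ converges, a.s. $\tau=\infty$ for some choice of $(O,n)$. Therefore

$$\varepsilon_t+|\mu_t-\mu_\infty|=O(t^{-2/5})\qquad Q\text{-a.s.}$$

Let $D_t=\{|\theta-\mu_\infty|\le t^{-3/8}\}$, so that $q_t(D_t)\to1$. By (A1), $\sup_iE_Q\beta_i<\infty$, and hence $\sum_i\beta_ii^{-9/8}<\infty$ a.s. Then (6) gives $\sup_t\sup_{D_t}|R_t|<\infty$. By (4), eventually

$$1\ge p_t(D_t)\ge cL_t.$$

Thus $Q\ll P$ on state paths, with density $L=\lim L_t$. The two laws share the observation kernel, so we may set $dQ=L\,dP$ on the whole space, including $\Theta$.

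Under $Q$ we have $L>0$, so $\liminf p_t(D_t)>0$. Lemma 4 then forces $\mu_\infty=\Theta$. Hence

$$Q(A(\Theta))=1.\tag{10}$$

### B.2 Every parameter can be reached

Fix $\gamma=2/5$. We use the following transfer step.

> Suppose $P_{\theta'}(A(\theta'))>0$ and $2\lambda I\preceq\mathcal I(\theta')\preceq(2\lambda)^{-1}I$. If $\theta^\star,\theta^\circ$ satisfy the derivative conditions of Lemma 3 and $|\theta^\circ-\theta'|<\delta$, then $P_{\theta^\star}(A(\theta^\circ))>0$.

To see this, note that by Lemma 5, for some constant $J$ and all large $n$, the paths satisfying (7) and $B(x_n)\le J$ have positive $P_{\theta'}$-probability. Since $g>0$, they also have positive $P_{\theta^\star}$-probability. Apply Lemma 3 with $n$ large.

By (10), $P_{\theta'}(A(\theta'))>0$ for some $\theta'$. A single $\lambda$ works on the segment from $\theta'$ to any $\theta$. Finitely many transfer steps along this segment, each with $\theta^\star=\theta^\circ$, give

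$$P_\theta(A(\theta))>0\quad\text{for every }\theta.\tag{11}$$

### B.3 A lower bound on the APF density

Let $\mathcal G_t=\sigma(\Theta,Y_{1:\infty},X_{t:\infty})$, a decreasing family, and define

$$W_t=E[e^{-R_t(\Theta)}\mid\mathcal G_t],\qquad\bar W_t=\frac{Q(y_{1:t})}{p(y_{1:t})}=E[L\mid Y_{1:t}].$$

By the Markov property, $W_t$ depends only on $(\Theta,X_t,Y_{1:t})$. By (1) and (4),

$$\frac{p(\Theta,X_t\mid Y_{1:t})}{\hat p_t(\Theta,X_t)}=\frac{\bar W_t}{W_t}.\tag{12}$$

Write $\log_\pm=\max(\pm\log,0)$. We claim that every $\theta_0$ has an open neighborhood $U$ and an integer $n_0$ such that

$$\|\log_-W_t\|_{L^k(P_\theta)}\le C_kt(1+|\theta|^3)\quad\text{for all }\theta,\ k\text{ and }t>n_0,\tag{13}$$

$$\sup_{\theta\in U}E_\theta\sup_{t>n_0}\log_-W_t<\infty.\tag{14}$$

The proof replaces the beginning of the hidden path by one on which ADF behaves well.

**Good beginnings.** Choose $\lambda$ so that $2\lambda I\preceq\mathcal I\preceq(2\lambda)^{-1}I$ on the unit ball about $\theta_0$. Let $U$ be the open ball of radius $\delta/2$ about $\theta_0$. By (11) and Lemma 5, for $n\ge n_0$ there are sets $\mathcal C_n$ of paths $x_{0:n}$ with $P_{\theta_0}(\mathcal C_n)\ge c$ on which:

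- (7) holds for every $\theta^\circ\in U$, and $\varepsilon_n\le1$;
- $|R_n(\theta)|\le Cn(1+|\theta|^3)$ for all $\theta$.

Here $c$ and $C$ are deterministic.

**Splicing.** Let $(X,Y)\sim P_\theta$. Independently draw $X'_{0:n}$ from $p'=P_{\theta_0}(\cdot\mid\mathcal C_n)$. Let $\tilde R_t$ be $R_t(\theta)$ computed on $(X'_{0:n},X_{n+1:t})$, and put

$$\Delta=\log\frac{p'(X'_{0:n})}{p_\theta(X'_{0:n}\mid X_{n+1},Y_{1:n})}.$$

The denominator is the conditional density of the first $n+1$ states given $\mathcal G_{n+1}$. Importance sampling therefore gives

$$W_t\ge E\big[e^{-\tilde R_t-\Delta}\mid\mathcal G_t\big],\qquad t>n.\tag{15}$$

By Bayes' rule,

$$\Delta=\log\frac{p'(X'_{0:n})}{p_\theta(X'_{0:n})}+\sum_{i=1}^n\log\frac{h(Y_i\mid X_i)}{h(Y_i\mid X_i')}+\log\frac{g_\theta(X_{n+1}\mid X_n)}{g_\theta(X_{n+1}\mid X_n')}+\log\frac{p_\theta(X_{n+1},Y_{1:n})}{p_\theta(X_{n+1},Y_{1:n}\mid X_{0:n})}.$$

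The first term is at most $C+2\sum_i\log B(X_i')$, and the third is at most $2\log B(X_{n+1})$. The exponential of the fourth has mean at most one. Each $X_i$ and $X'_i$ has density at most $CB$, so (A4) and Hölder's inequality bound all moments of each summand in the second. Thus $\|\Delta_+\|_{L^k}\le C_kn$, uniformly in $\theta$.

Take $n=t-1$ in (15). Jensen's inequality, the bound on $R_n$, and (6) for the last step give (13).

**Uniformity in time.** Now let $\theta\in U$. Given $X'_{0:n}$, the law of $X_{n+1:\infty}$ has density at most $B(X_{n+1})^2$ relative to a $P_\theta$-continuation from $X'_n$. By Lemma 3, Cauchy–Schwarz and the bound on $\Delta$, the event

$$E_n=\Big\{\sup_{t>n}\tilde R_t+\Delta>n^2\Big\}$$

has probability negligible in $n$, uniformly over $U$. By the maximal inequality for reverse martingales, so does $\{\sup_{t>n}P(E_n\mid\mathcal G_t)>1/2\}$. Outside this last event, (15) gives $W_t\ge e^{-n^2}/2$ for all $t>n$.

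For $n_0<t\le n$, use (13) and a union bound. Together these show that $P_\theta(\sup_{t>n_0}\log_-W_t>n^2+1)$ is uniformly negligible, which proves (14).

### B.4 The remote future of the states is uninformative

Let $\mathcal G_\infty=\bigcap_t\mathcal G_t$. We show

$$E[L\mid\mathcal G_\infty]=E[L\mid Y_{1:\infty}]=:\bar W.\tag{16}$$

Identities of this kind are studied in [15]. Here a direct coupling is available.

Given $(\Theta,Y_{1:t})$, the states form a Markov chain backward in time. With $\phi_s=P(X_s\in\cdot\mid\Theta,Y_{1:s})$, its kernel from $x_{s+1}$ is proportional to $g_\Theta(x_{s+1}\mid x)\phi_s(dx)$. By (A1), this kernel lies between

$$B(x_{s+1})^{-2}\phi_s\quad\text{and}\quad B(x_{s+1})^2\phi_s.\tag{17}$$

Start two copies from conditionally independent states at time $t$. Couple them so that they merge with probability at least $J^{-2}$ whenever both current states have $B\le J$, and stay together afterward. Each copy has marginal law $P$. So the expected fraction of times in $(n,t]$ at which either has $B>J$ is at most $C/J$. The probability that they have not merged by time $n$ is therefore at most

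$$C/J+(1-J^{-2})^{(t-n)/2}.$$

Let $t\to\infty$ and then $J\to\infty$. For bounded $F=F(X_{0:n})$ we obtain

$$E[F\mid\mathcal G_t]-E[F\mid\Theta,Y_{1:t}]\to0\quad\text{in }L^1.$$

Hence $E[F\mid\mathcal G_\infty]=E[F\mid\Theta,Y_{1:\infty}]$. Approximation in $L^1$ extends this to $F=L$. By Lemma 4, $\Theta$ is a.s. a function of $Y_{1:\infty}$, so (16) follows.

### B.5 Conclusion

We have $\bar W_t\to\bar W$ a.s. For $U$ as in B.3 and $t>n_0$,

$$\bar W_t=E[W_t\mid Y_{1:t}]\ge E\Big[1_{\{\Theta\in U\}}\inf_{s>n_0}W_s\,\Big|\,Y_{1:t}\Big].$$

By (14), the right side has a positive limit a.s. on $\{\Theta\in U\}$. Countably many such sets cover $\mathbb R^p$, so $\bar W>0$ a.s. In particular, **$P$ and $Q$ are equivalent on the observation sequence**.

On $A(\Theta)$, (4) and Lemma 5 give $e^{-R_t(\Theta)}=L_tq_t(\Theta)/p_t(\Theta)\to L$. Outside $A(\Theta)$, $L=0$ by (10). So $\min(L,e^{-R_t(\Theta)})\to L$ a.s. Hunt's lemma and (16) give $\liminf W_t\ge\bar W$. Therefore

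$$\xi_t:=\log_+(\bar W_t/W_t)\to0\quad\text{a.s.}$$

By (12) and Cauchy–Schwarz, the divergence in (2) is at most

$$E[\xi_t1_{\{\Theta\in U\}}\mid Y_{1:t}]+E[\xi_t^2\mid Y_{1:t}]^{1/2}\,\bar p_t(U^c)^{1/2}.$$

The variable $\log_+\sup_t\bar W_t$ has an exponential tail by the maximal inequality. With (14), Hunt's lemma shows that the first term tends to zero a.s.

By (13), $E\xi_t^2=O(t^2)$. Borel–Cantelli then gives $E[\xi_t^2\mid Y_{1:t}]\le t^4$ eventually. On $\{\Theta\in U\}$, the mass $\bar p_t(U^c)$ is negligible by Lemma 4, so the second term also vanishes. The countable cover proves (2) $P$-a.s.

By (10) and Lemma 5, the indicator of the event in (3) tends to zero $Q$-a.s. Hunt's lemma gives (3) $Q$-a.s., and equivalence on the observations gives it $P$-a.s. Since $f_1>0$, Fubini's theorem completes the proof. ∎

## C Proof for Theorem 2

Positivity and the rate in (a) are (11) and Lemma 5. Conversely, suppose $D_{\rm KL}(p_t\|q_t)\to0$. Pinsker's inequality and Lemma 4 show that the Gaussians $q_t$ converge weakly to the point mass at $\theta^\star$. This is the event $A(\theta^\star)$.

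For (b), use (11) and the transfer step of B.2 with $\theta'=\theta^\circ$ and $\lambda$ small. This gives $P_{\theta^\star}(A(\theta^\circ))>0$. On this event, a small ball about $\theta^\star$ has $p_t$-mass tending to one and $q_t$-mass tending to zero. The data-processing inequality gives $D_{\rm KL}(p_t\|q_t)\to\infty$. ∎

## D Path degeneracy: proof for Theorem 3

By B.5, it suffices to prove convergence in probability when the observations have law $Q$. Since $Q\ll P$, a sequence that is bounded in $P$-probability is also bounded in $Q$-probability.

**Influence of later observations.** For $s\le t$ let

$$H_s=\frac{Q(x_{0:s}\mid y_{1:t})}{Q(x_{0:s}\mid y_{1:s-1})}.$$

We first show that, evaluated on the hidden path,

$$\sum_{s=1}^tH_s=O_Q(t).\tag{18}$$

Bayes' rule gives

$$H_s=\frac{Q(x_{0:s}\mid y_{1:t})}{p(x_{0:s}\mid\Theta,y_{1:t})}\cdot\frac{\bar W_{s-1}}{L_s}\cdot\frac{p_s(\Theta)}{\bar p_{s-1}(\Theta)}\cdot T_s,\qquad T_s=\frac{p(x_s\mid\Theta,y_{1:t})}{p(x_s\mid\Theta,y_{1:s-1})}.$$

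Under $P(\cdot\mid\Theta,y_{1:t})$, the first factor is a nonnegative mean-one martingale in $s$, so its maximum is $O_P(1)$. The second is $Q$-a.s. bounded, since $L>0$. By (17),

$$T_s\le\frac{h(y_s\mid x_s)}{\underline h(y_s)}\,E[B(X_{s+1})^2\mid\Theta,y_{1:t}].$$

So $E_PT_s\le C$ by (A4) and Hölder's inequality.

For the third factor, take $U$ from (A3) and $z\ge1$. The set $\{\theta\in U:|\bar\varphi_s-\Phi(\theta)|\le\rho/\sqrt s\}$ has volume at most $C\rho^ps^{-p/2}$. Lemma 1 with $\rho^p=\sqrt z$ therefore gives

$$P\big(\Theta\in U,\ s^{p/2}/\bar p_s(\Theta)>z\big)\le C\rho^{-p}+C\rho^p/z\le Cz^{-1/2}.$$

Given $\Theta$, the sequence $1/\bar p_i(\Theta)$ is a nonnegative martingale. Hence

$$P\Big(\Theta\in U,\ \sup_{i\ge s}s^{p/2}/\bar p_i(\Theta)>z^2\Big)\le Cz^{-1/2}.$$

Sum over dyadic $s\le t$ with $z^2=J(t/s)^{1/2}$. The total is at most $CJ^{-1/4}$. The finitely many $s$ shorter than the window of $\varphi$ do not affect boundedness in probability. Using Lemma 4 and a countable cover by sets $U$, we get

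$$\max_{s\le t}\Big(\frac st\Big)^{1/2}\frac{p_s(\Theta)}{\bar p_{s-1}(\Theta)}=O_P(1),\qquad\frac{p_t(\Theta)}{\bar p_t(\Theta)}=O_P(1).\tag{19}$$

Since $E_P\sum_{s\le t}(t/s)^{1/2}T_s\le Ct$, this proves (18).

**Truncation.** Assume $|f|\le1$. Let $\mathcal E=\{\sum_sH_s\le Jt\}$ and define the $L^2(d\theta)$-valued path function

$$F=1_{\mathcal E}\,f(x_t)\min(p_t,J\bar p_t)\big/\sqrt{\bar p_t},\qquad\|F\|_2^2\le J1_{\mathcal E}.$$

Then

$$\big\|f(x_t)q_t-\sqrt{\bar p_t}F\big\|_1\le1_{\mathcal E^c}+\|q_t-p_t\|_1+p_t\{p_t>J\bar p_t\}.\tag{20}$$

The $Q$-expectation of the right side vanishes on letting $t\to\infty$ and then $J\to\infty$. For the first term use (18), and for the second use (10) and Lemma 5. The third is bounded and has $P$-mean $P(p_t(\Theta)>J\bar p_t(\Theta))$, so (19) and $Q\ll P$ apply.

**Sampling error.** We use the martingale decomposition of Del Moral [6]. Let $\eta_s$ be the empirical law of the $K$ ancestral paths at time $s$, before weighting. Put $N_0=1$ and

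$$N_s=\frac{\prod_{i\le s}\eta_i(h(y_i\mid\cdot))}{Q(y_{1:s})},\qquad F_s=H_s\,E_Q[F\mid x_{0:s},y_{1:t}].$$

Hold $y_{1:t}$ fixed. Conditioning on successive generations shows that $N_{s-1}\eta_s$ has mean $Q(dx_{0:s}\mid y_{1:s-1})$. It also shows that $M_s=N_{s-1}\eta_s(F_s)$ is a martingale with

$$M_0=E_Q[F\mid y_{1:t}],\qquad M_t=N_t\sum_kw_t^kF(x_{0:t}^k).$$

Each generation is conditionally i.i.d., so

$$E\big[\|M_s-M_{s-1}\|_2^2\,1_{\{N_{s-1}\le J\}}\mid y_{1:t}\big]\le\frac JK\int\|F_s\|_2^2\,Q(dx_{0:s}\mid y_{1:s-1})\le\frac{J^2}KE_Q[H_s1_{\mathcal E}\mid y_{1:t}].$$

These bounds sum to at most $J^3t/K$.

When the observations are drawn from $Q$, the process $N_s$ is a nonnegative mean-one martingale, because $y\mapsto\eta_s(h(y\mid\cdot))$ is a probability density. Thus $\max_sN_s>J$ has probability at most $1/J$. Orthogonality of martingale increments now gives, for every $\epsilon>0$,

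$$\Pr(\|M_t-M_0\|_2>\epsilon)\le\frac1J+\frac{J^3t}{K\epsilon^2}.$$

By Cauchy–Schwarz, $\|\sqrt{\bar p_t}(M_t-M_0)\|_1\le\|M_t-M_0\|_2$. By unbiasedness, the truncation error (20) has the same expectation under the particle weights $N_tw_t^k$ as under $Q$. Letting $t\to\infty$ and then $J\to\infty$ yields

$$\Big\|N_t\sum_kw_t^kf(x_t^k)q_t^k-\int f(x)\hat p_t(\cdot,x)\,\nu(dx)\Big\|_1\to0$$

in probability. Taking $f=1$ and integrating gives $N_t\to1$. Theorem 1 and Pinsker's inequality finish the proof. ∎

## E Derivations for the examples

**Proof of Proposition 4.** Relative to $\nu$, we have $g_\theta(x'\mid x)=\exp(x'\cdot m_\theta(x)-|m_\theta(x)|^2/2)$. So (A1) holds with $B(x)=Ce^{C|x|}$. Since $\int x'\,\partial_vg_\theta(x'\mid x)\,\nu(dx')=\partial_vm_\theta(x)$, condition (i) implies (A2).

For (A4), the log-ratio is a quadratic in Gaussian variables. Let $\bar h(y)=\int h(y\mid x)\nu(dx)$. Jensen's inequality gives $\underline h(y)\ge ce^{-C|y|}\bar h(y)$. Diagonalizing the quadratic form shows that $h(Y\mid X)/\bar h(Y)$ is distributed as $C\exp(V\cdot V'/\sqrt{1+\sigma^2})$, where $V,V'$ are independent standard normal vectors. This has finite moments of all positive orders below $\sqrt{1+\sigma^2}$. Hölder's inequality gives (A4).

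For (A3), fix $\theta_0$ and let $\Gamma_\theta$ be the stationary law of $(Y_1,Y_2)$. If $G_\theta$ is the transition operator, then

$$\chi_{\theta'}-\chi_\theta=\chi_{\theta'}(G_{\theta'}-G_\theta)\sum_{j\ge0}G_\theta^j.$$

The series converges geometrically on signed measures of mass zero. With (A1), this shows that $\chi_\theta$, and hence $\chi_\theta g_\theta$, is $C^1$ in $L^1$.

If $\partial_v(\chi_\theta g_\theta)=0$, integrating out $x'$ gives $\partial_v\chi_\theta=0$. Then $\partial_vg_\theta=0$, so $v=0$ by (A2). Gaussian convolution is injective on finite signed measures, so the $p$ partial derivatives of $\Gamma_\theta$ are linearly independent. Hence there are $p$ bounded functions whose means have an invertible Jacobian at $\theta_0$. These means are bi-Lipschitz on a ball $U'$ about $\theta_0$.

Next suppose $\Gamma_{\theta_n}\to\Gamma_{\theta_0}$ weakly. Dividing characteristic functions shows that the stationary laws of $(X_1,X_2)$ converge weakly. By uniform integrability,

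$$\int|m_{\theta_n}-m_{\theta_0}|^2\chi_{\theta_n}\,d\nu=E^{\rm stat}_{\theta_n}|X_2-m_{\theta_0}(X_1)|^2-d\to0.$$

Since $\chi_{\theta_n}\ge1/B$, condition (ii) gives $\theta_n\to\theta_0$. So finitely many bounded continuous functions separate $\Gamma_{\theta_0}$ by a positive margin from $\{\Gamma_\theta:\theta\notin U'\}$. Combine the two families of functions, rescale them, and take $U\subset U'$ small. This proves (A3). ∎

**Proof of Proposition 5.** By symmetry take $\theta^\star>0$. A stationary state $X$ is distributed as $\sin(\theta^\star X)$ plus independent standard normal noise. Its Lebesgue density is therefore a positive Schwartz function, and it is even by uniqueness of the stationary law. Its characteristic function is

$$\psi(u)=e^{-u^2/2}k(u),\qquad k(u)=\int_{-\pi}^\pi e^{iu\sin v}\rho(v)\,dv,$$

where $\rho$ is the smooth, positive, even density of $\theta^\star X$ modulo $2\pi$. Stationary phase at $v=\pm\pi/2$ gives, for $j=0,1,2$,

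$$k^{(j)}(u)=\alpha u^{-1/2}\cos(u-\pi/4+j\pi/2)+O(u^{-3/2}),\qquad\alpha=2\sqrt{2\pi}\,\rho(\pi/2)>0.$$

Expanding $-\frac12E(\sin\theta X-\sin\theta^\star X)^2$ gives

$$\bar\ell_{\theta^\star}(\theta^\star+u)=\text{const}+\tfrac12\psi(u)-\tfrac12\psi(u+2\theta^\star)+\tfrac14\psi(2u+2\theta^\star).$$

As $u\to\infty$, the last two terms and their derivatives are exponentially small relative to $e^{-u^2/2}$. So the function $F(u)=-2\alpha^{-1}u^{-1/2}e^{u^2/2}\,\bar\ell_{\theta^\star}'(\theta^\star+u)$ satisfies

$$F(u)=\cos(u-\pi/4)+o(1),\qquad F'(u)=-\sin(u-\pi/4)+o(1).$$

It has infinitely many zeros with $F'>0$. At each of them, $\bar\ell_{\theta^\star}'=0$ and $\bar\ell_{\theta^\star}''<0$. ∎
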